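\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\def\M{\mathcal{M}}
\def\Mai{\mathcal{M}_{\rm ai}}
\def\Mbw{\mathcal{M}_{\rm bw}}
\def\bA{{\mathbf A}}
\def\bH{{\mathbf H}}
\def\bI{{\mathbf I}}
\def\bT{{\mathbf T}}
\def\bU{{\mathbf U}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{On Riemannian Steepest Descent over Positive Definite}\\
\textbf{Matrices: Local Convergence from One Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
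In this paper, we give a short proof of the local convergence theorem of Han, Mishra, Jawanpuria and Gao for Riemannian steepest descent on symmetric positive definite (SPD) matrices, under the Affine-Invariant (AI) and Bures-Wasserstein (BW) geometries. We apply the fundamental theorem of calculus to the gradient along a geodesic. Along a step of the method, it shows that the gradient norm contracts. Along a geodesic from the minimizer, it shows that the gradient norm is comparable to the distance. The proof uses neither curvature nor values of the cost function. It works on every Riemannian manifold, recovers the stated constants, and at least doubles the exponent in the rate.
\end{abstract}

\section{Introduction}

Covariance estimation, metric learning and matrix equations all lead to optimization problems over the set $\mathbb{S}_{++}^n$ of $n\times n$ SPD matrices. A Riemannian method for such a problem needs a metric, and the choice affects its speed. Han, Mishra, Jawanpuria and Gao \cite{HMJG21} compared the AI and BW metrics from this point of view. Their main convergence result \cite[Theorem~1]{HMJG21} bounds the local rate of steepest descent by means of a curvature constant $\zeta$ and the condition number $\kappa^*$ of the Riemannian Hessian at the minimizer. It has since been applied to the Alpha-Procrustes metrics \cite{ZYS26}.

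The original proof identifies BW geodesics with Wasserstein geodesics, deduces the sign of the curvature, applies Toponogov's theorem, and then invokes the analysis of Zhang and Sra \cite{ZS16}. Curvature is known to be avoidable. The simplest earlier proof that we know goes back to Udri\c{s}te \cite[Chapter~7, Theorem~4.2]{Udr94} and appears in \cite[Theorem~11.29]{Bou23}. It is stated for complete manifolds, but carries over to the present setting. It tracks the function value and needs four inequalities: the descent lemma, the Polyak--{\L}ojasiewicz (PL) inequality, and quadratic lower and upper bounds at the minimizer. The recent analyses in \cite{SJSW25,ZS26} also work with function values.

We track the gradient norm instead. On manifolds, this idea was used by Cai et al.\ \cite{CJLOV23} for monotone games, and their argument is the closest to ours. For a $\mu$-strongly convex, $L$-smooth cost and step size $\eta$, their calculation multiplies the squared gradient norm by at most $1-2\eta\mu+\eta^2L^2$ per step. At the step size $\eta=1/L$ required here, this factor is at least one once $L\geq 2\mu$. We get a contraction from the symmetry of the averaged Hessian, a classical Euclidean device \cite[Section~1.4]{Pol87}. Integrating the Hessian along a geodesic is itself standard in the study of second-order methods \cite[Section~7.4]{AMS08}. Thus the tools are known, and what we add is their combination, which we have not seen used for this theorem. We make three contributions.

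\begin{itemize}
\item We derive \cite[Theorem~1]{HMJG21}, for both metrics and with its constants, from a single identity. The whole proof is Appendix~\ref{app:main}.
\item We show that the squared distance decays like $(1-\mu/L)^{2t}$, where the PL proof gives $(1-\mu/L)^t$. A separate calculation gives the same sharp rate for function values.
\item We examine the tacit hypothesis in \cite{HMJG21} that the iterates stay in the given neighbourhood. It is automatic on small balls centred at the minimizer, and cannot be dropped in general.
\end{itemize}

\section{Preliminaries}

Let $\M$ be a Riemannian manifold, possibly incomplete, with distance $d$ and exponential map $\Exp$. Background can be found in \cite{AMS08,Bou23}.

\paragraph{Riemannian steepest descent.}
For a $C^2$ function $f$ and a step size $\eta$, the method sets $\bX_{t+1}=\Exp_{\bX_t}(-\eta\grad f(\bX_t))$. We call the geodesic $s\mapsto\Exp_{\bX_t}(-s\eta\grad f(\bX_t))$, $s\in[0,1]$, a \emph{step}.

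\paragraph{Riemannian Hessian and parallel frames.}
The Hessian is the covariant derivative of the gradient, and it is self-adjoint. Along a geodesic, any orthonormal basis extends to a parallel orthonormal frame, that is, one with zero covariant derivative. The velocity of the geodesic has constant coordinates in such a frame.

\begin{definition}
At a local minimizer $\bX^*$, let $\lambda_{\min}^*$ and $\lambda_{\max}^*$ be the extreme eigenvalues of $\hess f(\bX^*)$. The minimizer is non-degenerate if $\lambda_{\min}^*>0$, and we then put $\kappa^*=\lambda_{\max}^*/\lambda_{\min}^*$.
\end{definition}

\begin{definition}
A set is geodesic convex if it contains a distance minimizing geodesic between any two of its points.
\end{definition}

\section{One convergence proof for AI and BW}

We first recall the two geometries and explain why their curvature plays no role. We then state the identity and the theorem, and end with the question of whether the iterates stay near the minimizer. Proofs are in the supplementary material.

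\paragraph{The two geometries.}
For $\bX\in\mathbb{S}_{++}^n$ and symmetric $\bU$, let $\bA$ solve $\bA\bX+\bX\bA=\bU$. The manifolds $\Mai$ and $\Mbw$ are $\mathbb{S}_{++}^n$ with the norms
\[
\|\bU\|_{\rm ai}^2=\trace(\bX^{-1}\bU\bX^{-1}\bU),\qquad
\|\bU\|_{\rm bw}^2=\tfrac12\trace(\bA\bU).
\]
In each, two points are joined by exactly one geodesic. For $\Mai$, see \cite[Chapter~6]{Bha07}. On $\Mbw$, the geodesics from $\bX$ defined on $[0,1]$ are $s\mapsto(\bI+s\bA)\bX(\bI+s\bA)$ with $\bI+\bA\succ0$ \cite{MMP18}, and $\bT\bX\bT=\bY$ has exactly one solution $\bT\succ0$.

\paragraph{A key observation.}
Comparing $d(\bX_{t+1},\bX^*)$ with $d(\bX_t,\bX^*)$ involves a triangle, and triangles depend on curvature. Comparing $\grad f(\bX_{t+1})$ with $\grad f(\bX_t)$ involves only one geodesic. In a parallel frame along that geodesic, the calculation is the Euclidean one.

\subsection{The gradient along a geodesic}
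\label{sec:identity}

\begin{assumption}
\label{ass}
(a) The function $f$ is $C^2$, and $\bX^*$ is a non-degenerate local minimizer.
(b) The set $\Omega$ is a geodesic convex neighbourhood of $\bX^*$ of diameter at most $D$, and $\alpha\geq1$ is such that the eigenvalues of $\hess f$ on $\Omega$ lie between
\[
\mu:=\lambda_{\min}^*/\alpha\qquad\text{and}\qquad L:=\alpha\lambda_{\max}^*.
\]
(c) The steps taken from $\bX_0\in\Omega$ with $\eta=1/L$ are defined and lie in $\Omega$.
\end{assumption}

This is the setting of \cite[Section~3.3]{HMJG21}. Part (b) defines the constant $\alpha$ that appears in their theorem. On $\Mai$ and $\Mbw$, uniqueness of geodesics reduces (c) to the condition that the iterates exist and belong to $\Omega$. The original proof uses this tacitly, since it applies the bounds in (b) at every iterate. We return to it in Section~\ref{sec:confine}. Throughout, we write
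\[
K:=L/\mu=\alpha^2\kappa^*,\qquad q:=1-1/K,\qquad d_t:=d(\bX_t,\bX^*).
\]

\begin{lemma}
\label{lem}
Under Assumption~\ref{ass}(a,b), let $\gamma:[0,1]\to\Omega$ be a geodesic. In a parallel orthonormal frame along $\gamma$, let $g(s)$ and $u$ be the coordinate vectors of $\grad f(\gamma(s))$ and $\gamma'(s)$. Then
\begin{equation}
\label{eq:identity}
g(1)=g(0)+\bar\bH u
\end{equation}
for a symmetric matrix $\bar\bH$ with $\mu\bI\preceq\bar\bH\preceq L\bI$.
\end{lemma}

\subsection{Convergence analysis}
\label{sec:conv}

The theorem follows from two cases of \eqref{eq:identity}: $u=-g(0)/L$ and $g(0)=0$.

\begin{theorem}[Local rate of steepest descent]
\label{thm}
Let Assumption~\ref{ass} hold on $\Mai$, $\Mbw$, or any other Riemannian manifold. With step size $\eta=1/(\alpha\lambda_{\max}^*)$, the iterates satisfy
\begin{equation}
\label{eq:new}
d_t\leq Kq^t d_0\qquad(t\geq0).
\end{equation}
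Consequently, for every $\zeta\geq1$ and $t\geq2$,
\begin{equation}
\label{eq:old}
d^2(\bX_t,\bX^*)\leq\alpha^2D^2\kappa^*
\left(1-\min\left\{\frac1\zeta,\frac1{\alpha^2\kappa^*}\right\}\right)^{t-2}.
\end{equation}
\end{theorem}

Theorem~1 of \cite{HMJG21} is \eqref{eq:old} with $\zeta=1$ on $\Mbw$ and $\zeta=cD/\tanh(cD)$ on $\Mai$, where $-c^2$ is a lower bound on the sectional curvature. Table~\ref{tab} compares the proofs.

\begin{table}[t]
\centering\small
\caption{Three routes to \eqref{eq:old}.}
\label{tab}
\begin{tabular}{@{}p{0.17\textwidth}p{0.46\textwidth}p{0.30\textwidth}@{}}
\toprule
Proof & Ingredients & Bound on $d_t^2$\\
\midrule
\cite{HMJG21,ZS16} & Curvature bounds, triangle comparison, descent lemma, strong convexity, weighted telescoping & $KD^2\big(1-\min\{\frac1\zeta,\frac1K\}\big)^{t-2}$\\
\addlinespace
\cite{Udr94,Bou23} & Descent lemma, PL inequality, quadratic lower and upper bounds on $f$ & $Kq^td_0^2$\\
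\addlinespace
Theorem~\ref{thm} & Identity \eqref{eq:identity} & $\min\{D^2,K^2q^{2t}d_0^2\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
As in the PL proof, the rate does not involve $\zeta$. For a common $\alpha$, the guaranteed rates for AI and BW therefore differ only through $\kappa^*$. At $\bX^*$, both Hessian quadratic forms equal the Euclidean one. In an eigenbasis of $\bX^*$, with eigenvalues $x_i$,
\[
\|\bU\|_{\rm ai}^2=\sum_{i,j}\frac{U_{ij}^2}{x_ix_j},\qquad
\|\bU\|_{\rm bw}^2=\sum_{i,j}\frac{U_{ij}^2}{2(x_i+x_j)}.
\]
The ratios of largest to smallest weight are $\kappa(\bX^*)^2$ and $\kappa(\bX^*)$, where $\kappa(\bX^*)=\max_i x_i/\min_i x_i$. This is the observation behind \cite[Lemma~1]{HMJG21}. Theorem~\ref{thm} does not rely on it.
\end{remark}

For small $t$, the PL bound $Kq^td_0^2$ can be smaller than the square of \eqref{eq:new}. The next result improves on both, and is not needed for Theorem~\ref{thm}. Its Euclidean case is due to Taylor, Hendrickx and Glineur \cite{THG18}. Passing from gradient contraction to a refined descent inequality follows the Euclidean approach of \cite{ZZ19}.

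\begin{proposition}
\label{prop:value}
Under Assumption~\ref{ass}, we have $f(\bX_{t+1})-f(\bX^*)\leq q^2\,(f(\bX_t)-f(\bX^*))$ and $d_t^2\leq Kq^{2t}d_0^2$ for all $t\geq0$.
\end{proposition}

\subsection{Confinement of the iterates}
\label{sec:confine}

Hypotheses like Assumption~\ref{ass}(c) are common in Riemannian optimization; see \cite{MRP24} for a discussion and for quantitative bounds on the iterates. The following proposition shows that making (c) explicit does not weaken the theorem.

\begin{proposition}
\label{prop:confine}
On $\Mai$ or $\Mbw$, let Assumption~\ref{ass}(a) hold and fix $\alpha>1$.
\begin{enumerate}
\item[(i)] Every sufficiently small closed ball $\Omega$ centred at $\bX^*$ satisfies (b), and satisfies (c) for every $\bX_0\in\Omega$.
\item[(ii)] Suppose $\kappa^*>1$. There are arbitrarily small closed balls $\Omega$ satisfying (b) with the following property. For some $\bX_0\in\Omega$ and some $C^2$ function $\tilde f$ equal to $f$ near $\Omega$, steepest descent on $\tilde f$ with $\eta=1/L$ gives $\bX_t=\bX_1\neq\bX^*$ for all $t\geq1$. In particular, \eqref{eq:old} can fail without (c).
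\end{enumerate}
\end{proposition}

\section{Examples}

\paragraph{A quadratic cost.}
On $\mathbb{R}^2$, take $f(x,y)=(\mu x^2+Ly^2)/2$, $\alpha=1$, and a starting point on the $x$-axis. Then $d_t=q^td_0$, and each step multiplies $f$ by $q^2$. So the factors $q$ in \eqref{eq:new} and $q^2$ in Proposition~\ref{prop:value} cannot be lowered at this level of generality.

\paragraph{A cubic cost.}
The companion result for the trust region method \cite[Theorem~2]{HMJG21} asserts that $d_t\leq(2\sqrt\rho+\ell)(\kappa^*)^2d_{t-1}^2$. Here $\rho$ is a Lipschitz constant for the Hessian of $f\circ\Exp$, and $\ell$ measures the error in the Hessian model. We do not reprove it, because that constant is not valid as printed. For $n=1$, the map $s=\log\bX$ is an isometry from $\Mai$ to $\mathbb{R}$. Take $f=\epsilon(s^2/2+s^3/6)$ with the exact Hessian, so that $\kappa^*=1$, $\ell=0$ and $\rho=\epsilon$. For small $s\neq0$, the method accepts the Newton step $s\mapsto s^2/(2+2s)$. If $\epsilon<1/16$, this exceeds $2\sqrt\epsilon\,s^2$ for all sufficiently small $s\neq 0$. The example concerns only the constant, not the quadratic order of convergence.

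\section{Conclusion and discussion}

The local convergence theorem for steepest descent under the AI and BW metrics follows from integrating the Hessian once along a geodesic. Compared with the original proof, this removes all comparison geometry. The PL proof is already short, so the saving over it is smaller. At the price of using a parallel frame, one linear identity replaces its four inequalities and the passage through function values, and the sharp rate comes out directly. Our argument relies on the steps being geodesics. For a general retraction, the acceleration of the step would add an error term to \eqref{eq:identity}.

\clearpage
\begin{center}
\LARGE\textbf{Supplementary}
\end{center}
\appendix

\section{Proofs for Sections \ref{sec:identity} and \ref{sec:conv}: The main theorem}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $\bH(s)$ be the symmetric matrix of $\hess f(\gamma(s))$ in the frame $(E_i)$. Since $E_i$ is parallel, $\frac{d}{ds}\langle\grad f,E_i\rangle=\langle\hess f[\gamma'],E_i\rangle$, that is, $g'(s)=\bH(s)u$. Integrating gives \eqref{eq:identity} with $\bar\bH=\int_0^1\bH(s)\,ds$. The bounds $\mu\bI\preceq\bH(s)\preceq L\bI$ pass to the average.
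\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Along a step, $u=-g(0)/L$, so $g(1)=(\bI-\bar\bH/L)\,g(0)$. Since $0\preceq\bI-\bar\bH/L\preceq q\bI$,
\begin{equation}
\label{eq:contract}
\|\grad f(\bX_{t+1})\|\leq q\,\|\grad f(\bX_t)\|.
\end{equation}
Along a minimizing geodesic in $\Omega$ from $\bX^*$ to $\bX_t$, we have $g(0)=0$ and $\|u\|=d_t$. So $g(1)=\bar\bH u$ and
\begin{equation}
\label{eq:compare}
\mu d_t\leq\|\grad f(\bX_t)\|\leq Ld_t.
\end{equation}
Hence $\mu d_t\leq q^t\|\grad f(\bX_0)\|\leq q^tLd_0$, which is \eqref{eq:new}. Since $d_0,d_t\leq D$, it follows that
\[
d_t^2\leq D\,d_t\leq KD^2q^t.
\]
This implies \eqref{eq:old}, because $K=\alpha^2\kappa^*$ and $0\leq q\leq1-\min\{1/\zeta,1/K\}\leq1$.
\end{proof}

\section{Proof for Section \ref{sec:conv}: Function values}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Put $F_t=f(\bX_t)-f(\bX^*)$ and $G_t=\|\grad f(\bX_t)\|$. Taylor's formula at each end of a minimizing geodesic in $\Omega$ from $\bX^*$ to $\bX_t$ gives the standard bounds
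\begin{equation}
\label{eq:taylor}
\frac\mu2d_t^2\leq F_t\leq\frac L2d_t^2,\qquad
F_t\leq G_td_t-\frac\mu2d_t^2\leq\frac{G_t^2}{2\mu}.
\end{equation}
By the first pair, it suffices to prove $F_{t+1}\leq q^2F_t$. If $qG_t=0$, then $\bX_{t+1}=\bX^*$ by \eqref{eq:contract} and \eqref{eq:compare}, and the claim holds. So assume $qG_t>0$.

Use the notation of Appendix~\ref{app:main} along the step from $\bX_t$, and set
\[
b(s)=\frac{g(0)^\top(\bI-\bH(s)/L)\,g(0)}{G_t^2}\in[0,q],\qquad
B(s)=\int_0^sb(r)\,dr,\qquad a=B(1)\in[0,q].
\]
Since $(\bI-\bar\bH/L)^2\preceq q(\bI-\bar\bH/L)$, we have $G_{t+1}^2\leq qaG_t^2$. Also,
\[
\int_0^1(1-s)b(s)\,ds=\int_0^1B(s)\,ds\geq\frac1q\int_0^1B(s)B'(s)\,ds=\frac{a^2}{2q}.
\]
Along the step, $f$ has initial slope $-G_t^2/L$ and second derivative $(1-b(s))G_t^2/L$. Taylor's formula therefore yields
\[
F_t-F_{t+1}=\frac{G_t^2}{L}\left(\frac12+\int_0^1(1-s)b(s)\,ds\right)\geq\frac{q+a^2}{2Lq}\,G_t^2.
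\]
Now $q+a^2-(1+q)a=(q-a)(1-a)\geq0$. Using this, then $G_{t+1}^2\leq qaG_t^2$, and then \eqref{eq:taylor} with $\mu/L=1-q$, we obtain
\[
F_t-F_{t+1}\geq\frac{(1+q)a}{2Lq}\,G_t^2\geq\frac{1+q}{2Lq^2}\,G_{t+1}^2\geq\frac{1-q^2}{q^2}\,F_{t+1}.
\]
This rearranges to $F_{t+1}\leq q^2F_t$.
\end{proof}

\section{Proof for Section \ref{sec:confine}: Confinement of the iterates}

\begin{proof}[Proof of Proposition~\ref{prop:confine}]
All sufficiently small balls with centre near $\bX^*$ are geodesic convex \cite{Whi32}. Since $\alpha>1$ and the Hessian is continuous, they also satisfy the eigenvalue bounds in (b).

We use the usual linearization at a fixed point. Work in normal coordinates $v$ at $\bX^*$, so that $d(v,\bX^*)=\|v\|$. The map $\Phi(\bX)=\Exp_\bX(-\grad f(\bX)/L)$ is defined and $C^1$ near $\bX^*$. Since $\Exp_\bX(0)=\bX$ and the differential of $\Exp_{\bX^*}$ at $0$ is the identity,
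\[
\Phi(v)=Jv+o(\|v\|),\qquad J=\bI-\hess f(\bX^*)/L.
\]

(i) The eigenvalues of the self-adjoint map $J$ lie in $(0,1)$, so $\|\Phi(v)\|\leq\|v\|$ for small $v$. Thus $\Phi$ maps every small ball centred at $\bX^*$ into itself. By convexity and uniqueness of geodesics, the steps lie in the ball as well.

(ii) Let $v$ be the sum of unit eigenvectors for $\lambda_{\min}^*$ and $\lambda_{\max}^*$. These eigenvalues differ, so the component $w$ of $Jv$ orthogonal to $v$ is nonzero. For $z=-Rw$,
\[
\|v-z\|^2=\|v\|^2+\|z\|^2,\qquad
\|Jv-z\|^2=\|Jv\|^2+2R\|w\|^2+\|z\|^2.
\]
We can therefore fix a large $R$ and then $r$ with $\|z\|<\|v-z\|<r<\|Jv-z\|$.

Let $\Omega$ be the closed ball with centre $\epsilon z$ and radius $\epsilon r$, and let $\bX_0=\epsilon v$. As $\epsilon\to0$, we have $d(\epsilon x,\epsilon y)=\epsilon\|x-y\|+o(\epsilon)$, uniformly for bounded $x,y$. So for small $\epsilon$, both $\bX^*$ and $\bX_0$ are interior to $\Omega$, whereas $\bX_1=\epsilon Jv+o(\epsilon)$ lies outside it.

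Choose a smooth function $\chi$ that equals $1$ near $\bX_1$ and has compact support disjoint from $\Omega$. Put $\tilde f=(1-\chi)f$. The first step for $\tilde f$ still ends at $\bX_1$, and $\grad\tilde f(\bX_1)=0$. Hence $\bX_t=\bX_1\neq\bX^*$ for all $t\geq1$, while the right side of \eqref{eq:old} tends to zero.
\end{proof}

\end{document}
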